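\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newcommand{\bbd}{{\mathbf D}}
\newcommand{\bbi}{{\mathbf I}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bo}{{\mathbf 0}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\mixed}{{2,\I}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Robust Recovery Under the\\ Block Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a signal from a structured union of subspaces amounts to
measuring a block-sparse vector. Eldar and Mishali showed that mixed
$\ell_2/\ell_1$ minimization recovers such a vector, exactly from clean
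samples and stably from noisy ones, when the block restricted isometry
constant obeys $\delta_{2k}<\sqrt2-1$. The usual proofs of this theorem
and of its improvements break the recovery error into many sparse
vectors, by a sorted partition or by a convex decomposition. In this
paper we give a proof that needs neither. We take the inner product of
the error with one auxiliary vector, and apply the restricted isometry
property on one set of at most $2k$ blocks. The argument is
self-contained and covers unequal block lengths, noise and modelling
errors, with error constants no larger than the original ones. With no
additional step it reaches the known optimal threshold
$\delta_{2k}<1/\sqrt2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurring theme in sampling theory is that prior knowledge about a
signal can make up for missing samples. In compressed sensing the prior
is sparsity, and a standard way to certify recovery is the restricted
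isometry property (RIP) of Cand\`es and Tao \cite{CT05}. Cand\`es
\cite{C08} proved that $\ell_1$ minimization stably recovers $k$-sparse
vectors when the RIP constant satisfies $\delta_{2k}<\sqrt2-1$. Eldar
and Mishali \cite{EM09} extended this guarantee to signals lying in a sum
of $k$ out of $m$ given subspaces. They reduced the problem to the
recovery of a block-sparse vector, introduced the block RIP, and showed
that a mixed $\ell_2/\ell_1$ program succeeds under the same numerical
condition.

The difficulty in all such results is that the RIP concerns sparse
vectors, while the recovery error need not be sparse. Two remedies are in
common use. The first, adopted in \cite{C08,EM09}, sorts the error, cuts
it into groups of size $k$, compares each group with its predecessor, and
sums the resulting cross terms. The short textbook form of this argument
requires $\delta_{2k}<1/3$ \cite[Theorem 6.9]{FR13},
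\cite[Section 15.3]{BSS26}, and so falls short of the theorem of
\cite{EM09}. Longer versions reach $0.4931$ for blocks \cite{LL13} and
$4/\sqrt{41}$ for ordinary sparsity \cite{AS14}.

The second remedy represents the small entries of the error as a
combination of sparse vectors, constructed by induction. This approach
led to the condition $\delta_k+\theta_{k,k}<1$ of Cai and Zhang
\cite{CZ13}, where $\theta_{k,k}$ is the restricted orthogonality
constant. That condition holds when $\delta_{2k}<1/2$, and Xu and Xu
\cite{XX13} gave a simple derivation of it from a convex decomposition.
By combining such a decomposition with a quadratic identity, Cai and
Zhang \cite{CZ14} obtained $\delta_{2k}<1/\sqrt2$, which cannot be
improved uniformly in $k$ \cite{DG09}. Chen and Li \cite{CL16} carried
this proof over to blocks. Related estimates at the optimal threshold
appear in \cite{RV16} and, for penalized recovery, in \cite{Z26}.

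Our goal here is to prove the theorem of \cite{EM09} with no such
decomposition. Let $\bbd$ be the measurement matrix, $\bh$ the error, and
$\bh_S$ its restriction to its $k$ largest blocks. We consider the vector
$\bw=(\bbi-\bbd^T\bbd)\bh_S$. In the absence of noise,
$\inner{\bw}{\bh}=\|\bh_S\|_2^2$. On the other hand, this inner product
is controlled by just $2k$ blocks of $\bw$, and the RIP says that $\bw$
is small on those blocks. Comparing the two statements gives
$\|\bh_S\|_2\le\sqrt2\,\delta_{2k}\|\bh_S\|_2$, which forces $\bh=\bo$.
The resulting threshold is that of \cite{CZ14,CL16}; our contribution is
the proof.

Section~\ref{sec:block} sets up the problem. The one estimate on which
the proof rests is established in Section~\ref{sec:rip}. In
Section~\ref{sec:l1} we deduce exact and robust recovery, and then
compare the argument with earlier ones and trace its ingredients.

Vectors are written in boldface lowercase and matrices in boldface
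uppercase. The transpose of $\bbd$ is $\bbd^T$, the identity matrix is
$\bbi$, and $\inner{\cdot}{\cdot}$ and $\|\cdot\|_2$ are the Euclidean
inner product and norm. There are $n$ samples, $N$ unknowns and $m$
blocks, and the block sparsity satisfies $1\le k\le m$. Scalars are real.
For complex scalars it suffices to use conjugate transposes and real
parts of inner products.

\section{Block-Sparse Recovery}
\label{sec:block}

\subsection{Signal Model}

A vector $\bc\in\RR^N$ is divided into consecutive blocks
$\bc[1],\ldots,\bc[m]$ of arbitrary lengths $\I=\{d_1,\ldots,d_m\}$. It
is \emph{block $k$-sparse} if at most $k$ of its blocks are nonzero. If a
signal lies in a sum of $k$ out of $m$ subspaces of dimensions $d_i$,
then its coefficients in bases of these subspaces form such a vector, and
any $n$ linear samples can be written as $\by=\bbd\bc$ for an $n\times N$
matrix $\bbd$. As in \cite{EM09}, the results are stated in terms of
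$\bbd$ and $\bc$.

For $S\subseteq\{1,\ldots,m\}$, the vector $\bc_S$ agrees with $\bc$ on
the blocks in $S$ and is zero elsewhere. Blocks are compared by their
Euclidean norms, with ties broken arbitrarily. The mixed norm is
\[
\|\bc\|_\mixed=\sum_{i=1}^m\|\bc[i]\|_2 .
\]
By Cauchy--Schwarz, $\|\bc_S\|_\mixed\le\sqrt k\,\|\bc_S\|_2$ whenever
$|S|\le k$.

\begin{definition}[\cite{EM09}]
The matrix $\bbd$ has the block RIP with constant $\delta_{2k}\ge0$ if
every block $2k$-sparse $\bc$ satisfies
\begin{equation}
\label{eq:rip}
(1-\delta_{2k})\|\bc\|_2^2\le\|\bbd\bc\|_2^2\le(1+\delta_{2k})\|\bc\|_2^2 .
\end{equation}
\end{definition}
From now on we write $\delta=\delta_{2k}$.

\subsection{Problem Formulation}

We observe $\by=\bbd\bc_0+\bz$ with $\|\bz\|_2\le\epsilon$, and estimate
$\bc_0$ by solving
\begin{equation}
\label{eq:l1}
\min_{\bc}\ \|\bc\|_\mixed\quad\text{s.t.}\quad\|\by-\bbd\bc\|_2\le\epsilon .
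\end{equation}
This becomes a second order cone program (SOCP) when the objective is
replaced by $\sum_it_i$, with constraints $t_i\ge\|\bc[i]\|_2$. Let
$\I_0$ index the $k$ largest blocks of $\bc_0$. Then
$\bc^k=(\bc_0)_{\I_0}$ is a best block $k$-sparse approximation of
$\bc_0$ in the mixed norm, and we measure the modelling error by
\[
e_0=k^{-1/2}\|\bc_0-\bc^k\|_\mixed .
\]

Since $\bc_0$ is feasible and the feasible set is closed, (\ref{eq:l1})
has a solution. Let $\bc'=\bc_0+\bh$ be any solution. Its optimality
enters only through the following standard calculation. By the triangle
inequality in each block,
\[
0\ge\|\bc_0+\bh\|_\mixed-\|\bc_0\|_\mixed
\ge\|\bh_{\I_0^c}\|_\mixed-\|\bh_{\I_0}\|_\mixed-2\sqrt k\,e_0 .
\]
Replacing $\I_0$ by the set $S$ of the $k$ largest blocks of $\bh$ does
not increase the right-hand side. Hence
\begin{equation}
\label{eq:cone}
\|\bh_{S^c}\|_\mixed\le\sqrt k\,\bigl(\|\bh_S\|_2+2e_0\bigr).
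\end{equation}

\section{A Consequence of the Block RIP}
\label{sec:rip}

We now show that the block RIP limits the size of the $k$ largest blocks
of an arbitrary vector.

\begin{proposition}
\label{prop:key}
Suppose that $\bbd$ satisfies (\ref{eq:rip}). Let $S$ index the $k$
largest blocks of $\bh\in\RR^N$, let $a=\|\bh_S\|_2$, and let $b\ge a$ be
such that $\|\bh_{S^c}\|_\mixed\le\sqrt k\,b$. Then
\begin{equation}
\label{eq:key}
a\le\delta\sqrt{a^2+b^2}+\sqrt{1+\delta}\,\|\bbd\bh\|_2 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Define $\bw=(\bbi-\bbd^T\bbd)\bh_S$, so that
\begin{equation}
\label{eq:id}
a^2=\inner{\bh_S}{\bh}=\inner{\bw}{\bh}+\inner{\bbd\bh_S}{\bbd\bh}.
\end{equation}
Let $T$ index the $k$ largest blocks of $\bw$ outside $S$, and let $\tau$
be the smallest of their norms. (If $|S^c|<k$, take $T=S^c$ and
$\tau=0$.)

\emph{Part I: Bound on $\inner{\bw}{\bh}$.}
Put $\alpha=b/\sqrt k$. A block of $\bh$ outside $S$ is no larger than
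any of the $k$ blocks in $S$, so its norm is at most $a/\sqrt k$. Thus
\begin{equation}
\label{eq:flat}
\|\bh[i]\|_2\le\alpha\quad(i\notin S),\qquad
\sum_{i\notin S}\|\bh[i]\|_2\le k\alpha .
\end{equation}
Since $\|\bw[i]\|_2-\tau$ is nonnegative on $T$ and nonpositive on the
rest of $S^c$,
\begin{align}
\sum_{i\notin S}\|\bw[i]\|_2\|\bh[i]\|_2
&=\tau\sum_{i\notin S}\|\bh[i]\|_2
 +\sum_{i\notin S}\bigl(\|\bw[i]\|_2-\tau\bigr)\|\bh[i]\|_2\nonumber\\
&\le\tau k\alpha+\alpha\sum_{i\in T}\bigl(\|\bw[i]\|_2-\tau\bigr)
=\alpha\|\bw_T\|_\mixed\le b\|\bw_T\|_2 .
\label{eq:tail}
\end{align}
Therefore, by Cauchy--Schwarz,
\begin{equation}
\label{eq:pair}
\inner{\bw}{\bh}\le a\|\bw_S\|_2+b\|\bw_T\|_2
\le\sqrt{a^2+b^2}\,\|\bw_{S\cup T}\|_2 .
\end{equation}

\emph{Part II: Bound on $\|\bw_{S\cup T}\|_2$.}
The principal submatrix of $\bbi-\bbd^T\bbd$ on the blocks $S\cup T$ is
symmetric, and its eigenvalues lie in $[-\delta,\delta]$ by
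(\ref{eq:rip}). In these coordinates it maps $\bh_S$ to $\bw_{S\cup T}$,
so $\|\bw_{S\cup T}\|_2\le\delta a$. Also
$\|\bbd\bh_S\|_2\le\sqrt{1+\delta}\,a$. Now (\ref{eq:id}) and
(\ref{eq:pair}) give
\[
a^2\le\delta a\sqrt{a^2+b^2}+\sqrt{1+\delta}\,a\,\|\bbd\bh\|_2 .
\]
Dividing by $a$ proves (\ref{eq:key}), which is trivial if $a=0$.
\end{IEEEproof}

\section{Convex Recovery}
\label{sec:l1}

\subsection{Noise-Free Recovery}

The following is \cite[Theorem 1]{EM09}, with $1/\sqrt2$ in place of
$\sqrt2-1$.

\begin{theorem}
\label{thm:exact}
Suppose that $\bbd$ satisfies (\ref{eq:rip}) with $\delta<1/\sqrt2$, and
that $\by=\bbd\bc_0$ with $\bc_0$ block $k$-sparse. Then
\begin{enumerate}
\item no other block $k$-sparse vector has measurements $\by$;
\item for $\epsilon=0$, problem (\ref{eq:l1}) and its SOCP form each have
exactly one solution, and in it $\bc=\bc_0$.
\end{enumerate}
\end{theorem}

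\begin{IEEEproof}
Two block $k$-sparse vectors with the same measurements differ by a block
$2k$-sparse null vector of $\bbd$, which is zero because $\delta<1$.

Next, let $\bc_0+\bh$ solve (\ref{eq:l1}). Here $\bbd\bh=\bo$ and
$e_0=0$, so by (\ref{eq:cone}) we may take $b=a$ in
Proposition~\ref{prop:key}. This gives $a\le\sqrt2\,\delta a$, and hence
$a=0$. The largest blocks of $\bh$ vanish, so $\bh=\bo$. In the SOCP,
optimality also forces $t_i=\|\bc_0[i]\|_2$.
\end{IEEEproof}

\subsection{Robust Recovery}

We turn to noisy samples of a vector that need not be block sparse.

\begin{theorem}
\label{thm:noise}
Suppose that $\bbd$ satisfies (\ref{eq:rip}) with $\delta<1/\sqrt2$, and
that $\by=\bbd\bc_0+\bz$ with $\bc_0\in\RR^N$ and $\|\bz\|_2\le\epsilon$.
Then every solution $\bc'$ of (\ref{eq:l1}) obeys
\begin{equation}
\label{eq:bound}
\|\bc_0-\bc'\|_2\le
\frac{2e_0+2\sqrt{2(1+\delta)}\,\epsilon}{1-\sqrt2\,\delta}.
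\end{equation}
\end{theorem}

We first check that this contains \cite[Theorem 2]{EM09}, which states
that for $\delta<\sqrt2-1$,
\begin{equation}
\label{eq:em}
\|\bc_0-\bc'\|_2\le
\frac{2(1-\delta)e_0+4\sqrt{1+\delta}\,\epsilon}{1-(1+\sqrt2)\delta}.
\end{equation}
Multiply the numerator and denominator of (\ref{eq:bound}) by $1-\delta$.
Since $(1-\delta)(1-\sqrt2\,\delta)\ge1-(1+\sqrt2)\delta>0$ and
$2\sqrt2(1-\delta)\le4$, we obtain (\ref{eq:em}).\footnote{In the arXiv
text of \cite{EM09}, the last two displays of the proof combine to give
$2(1+(\sqrt2-1)\delta)e_0$ in the numerator. The argument here
establishes the smaller term $2(1-\delta)e_0$ that appears in the
statement.}

\begin{IEEEproof}
Let $\bh=\bc'-\bc_0$. Both vectors are feasible, so
$\|\bbd\bh\|_2\le2\epsilon$. By (\ref{eq:cone}),
Proposition~\ref{prop:key} applies with $b=a+2e_0$. Set
$M=\sqrt{a^2+b^2}$. From (\ref{eq:flat}) we have
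$\|\bh_{S^c}\|_2^2\le k\alpha^2=b^2$, so that $\|\bh\|_2\le M$. The
triangle inequality for $(a,b)=(a,a)+(0,2e_0)$, followed by
(\ref{eq:key}), yields
\[
M\le\sqrt2\,a+2e_0
\le\sqrt2\,\delta M+2\sqrt{2(1+\delta)}\,\epsilon+2e_0 .
\]
Solving for $M$ gives (\ref{eq:bound}).
\end{IEEEproof}

\subsection{Comparison With Earlier Proofs}

The earlier proofs also begin from an inequality such as
(\ref{eq:cone}). Table~\ref{table:proofs} lists what each one needs
afterwards. Relative to \cite{C08,EM09}, we dispense with the partition
of the error, the comparison of consecutive groups, the lemma on
disjointly supported vectors, and the sum of cross terms. Relative to
\cite{XX13,CZ14,CL16}, we dispense with the convex decomposition and the
induction that produces it. The proofs in \cite{CZ14,CL16} further use an
identity with a tuned parameter and, for robust recovery, solve a
quadratic inequality; neither step occurs here.

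\begin{table}[h]
\caption{Ingredients of RIP recovery proofs}
\label{table:proofs}
\centering
\begin{tabular}{|l|l|l|c|}
\hline
Proof & Small part of the error & Use of the RIP & Bound on $\delta_{2k}$\\
\hline
\cite[Theorem 6.9]{FR13} & sorted partition & one cross term per group & $1/3$\\
\hline
\cite{C08,EM09} & sorted partition & two cross terms per group & $\sqrt2-1$\\
\hline
\cite{XX13} & convex decomposition & one cross term per sparse vector & $1/2$\\
\hline
\cite{CZ14,CL16} & convex decomposition & averaged quadratic identity & $1/\sqrt2$\\
\hline
This paper & inequality (\ref{eq:tail}) & one submatrix & $1/\sqrt2$\\
\hline
\end{tabular}
\end{table}

The individual ingredients are known. Inequality (\ref{eq:tail})
expresses the classical duality between the sum of the $k$ largest
magnitudes and the norm $\max\{\|\cdot\|_\infty,\|\cdot\|_1/k\}$
\cite[Chapter IV]{B97}. It is the dual counterpart of the decompositions
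in \cite{XX13,CZ14}, and the two constraints (\ref{eq:flat}) are the ones
used in \cite{CZ13,CZ14}. The bound in Part II is familiar from the
analysis of thresholding algorithms \cite[Lemma 6.16]{FR13}. Singling out
the large entries of a vector in the range of $\bbd^T$ goes back to the
dual certificate of \cite{CT05}. Proposition~\ref{prop:key} itself is a
variant of the robust null space estimates in \cite{RV16,Z26}.

What is new, to the best of our knowledge, is the way these facts are
combined. The small blocks of $\bh$ enter only through the single linear
functional $\inner{\bw}{\cdot}$. It is therefore enough to bound that
functional, which we do by choosing $T$ from $\bw$ rather than from
$\bh$. Moreover, $\bw_S$ and $\bw_T$ are orthogonal parts of one vector
of norm at most $\delta a$. Bounding them separately would cost $2\delta$
in the proof of Theorem~\ref{thm:exact}, whereas bounding them together
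in (\ref{eq:pair}) costs $\sqrt2\,\delta$.

\section{Conclusion}

We gave a short proof that mixed $\ell_2/\ell_1$ minimization recovers a
signal from a structured union of subspaces under the block RIP. Exact
and robust recovery both follow from one estimate, obtained by pairing
the error with $(\bbi-\bbd^T\bbd)\bh_S$. The guarantees of \cite{EM09}
are recovered with their stated constants, and the argument remains valid
for all $\delta_{2k}<1/\sqrt2$. Taking blocks of length one gives an
equally short proof of the optimal $\delta_{2k}$ condition of \cite{CZ14}
for $\ell_1$ minimization.

\end{document}
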